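\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,booktabs}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}
\newcommand{\ZN}{\mathbb{Z}}
\newcommand{\RN}{\mathbb{R}}
\newcommand{\aS}{\mathcal{S}}
\newcommand{\aA}{\mathcal{A}}
\newcommand{\aO}{\mathcal{O}}
\newcommand{\ramp}{\operatorname{ramp}}
\newcommand{\polylog}{\operatorname{polylog}}

\begin{document}
\title{Unconditional Time Lower Bounds for Higher-Order Shielding on Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Time Lower Bounds for Higher-Order Shielding}
\institute{}
\maketitle

\begin{abstract}
A higher-order shield keeps a system away from obstacles while bounding its discrete derivatives. Cano, Henzinger, and Kueffner synthesize shields of order $k$ in time $\aO(|\aS|^{k+1}|\aA|)$, for states $\aS$ and actions $\aA$. We ask how far the exponent can be lowered for their car game, played with unit disturbances on a $d$-dimensional grid with an arbitrary, explicitly given set of forbidden cells. If the $k$-th derivative is bounded by a constant, the Landau--Kolmogorov inequality gives the exponent $(k+1)/2$. We prove that, for every $k\geq2$ and a suitable constant bound, this is the best exponent that holds in all dimensions. Already in the plane, the exponent is at least $k/2$ for every $k\geq3$. We then treat hierarchies on cubic grids in which the lower derivatives are also bounded, by fixed positive powers of the grid width. As the dimension grows, the optimal exponent tends to an explicit sum over the lower convex envelope of these powers. The lower bounds hold for all deterministic word-RAM algorithms and use no complexity assumption. They are proved by storing a computation in the derivatives of the car.
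\end{abstract}

\section{Introduction}
A moving car carries information. If its speed and acceleration may not change abruptly, then the car remembers them, whether its driver wants it to or not. In this paper, we show that a field of obstacles can read and overwrite this memory. Deciding whether the car can stay safe is then as hard as predicting the outcome of a long computation.

A shield blocks those actions of a controller after which safety can no longer be guaranteed~\cite{bloem,alshiekh}. Cano, Henzinger, and Kueffner~\cite{chk} introduced shields for \emph{differential safety properties}, which constrain the first $k$ discrete derivatives of the state. Their direct algorithm takes time $\aO(|\aS|^{k+1}|\aA|)$, and their iterative algorithm uses constraints of low order to prune the game for those of higher order. They also prove that a shield may need $k$ past states. That result concerns the length of histories and uses a purpose-built predicate. It leaves open how much time a better algorithm could save, especially for the bounds on speed, acceleration and jerk that motivate the model.

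We study this question for the car game of~\cite{chk} on a $d$-dimensional grid. The dynamics are fixed, the highest derivative is bounded by a constant depending on $k$, and the input is an obstacle map together with the recent positions of the car. Our lower bounds are unconditional and apply to every deterministic word-RAM algorithm, explicit or symbolic.
\begin{enumerate}
\item For a single derivative bound of order $k\geq2$, we prove a lower bound on the exponent of $|\aS|$ that tends to $(k+1)/2$ as $d$ grows. This limit matches a simple upper bound. In the plane, the lower bound is $k/2$ for $k\geq3$ (Theorem~\ref{thm:single}).
\item We show that the same exponents bound from below the number of steps for which a doomed car can postpone a violation. This limits fixpoint iteration and bounded look-ahead (Corollary~\ref{cor:horizon}).
\item For hierarchies on cubic grids whose lower-order bounds are positive powers of the grid width, we determine the optimal exponent in the limit of large $d$. This is the most that any form of pruning can achieve in the worst case (Theorem~\ref{thm:hier}).
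\end{enumerate}

\section{Preliminaries}
Throughout, the order $k\geq2$ and the dimension $d\geq2$ are fixed, and hidden constants may depend on them. We write $\|\cdot\|$ for the maximum norm.

\paragraph{Discrete derivatives.}
For a sequence $(s_t)$, let $\partial^0s_t\coloneqq s_t$ and $\partial^js_t\coloneqq\partial^{j-1}s_t-\partial^{j-1}s_{t-1}$. Thus $\partial^js_t=\sum_{i=0}^j(-1)^i\binom ji s_{t-i}$. We use the same notation for functions on $\ZN$. The $k$-th derivative vanishes along a sequence exactly when the sequence is a polynomial of degree less than $k$.

\paragraph{Car games.}
A \emph{car game} consists of a box $\aS=\prod_{i=1}^d\{-N_i,\dots,N_i\}$, a set $F\subseteq\aS$ of free cells, and radii $r_1,\dots,r_k\in(0,\infty]$. In state $s$, the controller picks a displacement $a\in\aS-\aS$. The environment then picks a disturbance $\delta\in\{-1,0,1\}^d$, and the next state is $s+a+\delta$, clipped to the box. A sequence $s_1s_2\cdots$ is \emph{safe} if
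\[
s_t\in F\ \text{ for all }t,\qquad \|\partial^js_t\|\leq r_j\ \text{ for all }1\leq j\leq k\text{ and }t>j.
\]
This is the running example of~\cite{chk} with its hierarchical winning condition, in $d$ dimensions and with obstacles. As in~\cite{chk}, only the sampled positions are tested against $F$. Our hard instances rely on this: their free cells form small, separate islands.

\paragraph{Shields.}
A history $h\in\aS^k$ is \emph{winning} if the controller has a strategy under which every infinite extension of $h$ is safe. At such a history, the maximally permissive shield allows the actions for which every successor is safe and yields a winning history. To \emph{solve} a car game is to decide whether a given history is winning, where $F$ is given as an array of $|\aS|$ bits.

\paragraph{Machine model.}
An algorithm is a deterministic RAM with words of logarithmic length, whose instructions are computable in time polynomial in the word length. We use the time hierarchy theorem of Cook and Reckhow~\cite{cook}: for rationals $1\leq\alpha<\beta$, some language is decidable in time $\aO(n^\beta)$ but not in time $\aO(n^\alpha)$. They prove it for logarithmic-cost RAMs. This form carries over to word RAMs, because the two models simulate each other's polynomial-time computations with polylogarithmic overhead.

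\section{The Cost of Derivative Bounds}\label{sec:cost}
In this section, we state the upper and lower bounds. All proofs are in Appendix~\ref{app}.

\subsection{A Single Bound}
A car that stays in a box and has a small $k$-th derivative also obeys bounds on the derivatives in between. This is the Landau--Kolmogorov inequality~\cite{kolmogorov}, which we use in the following discrete form.

\begin{restatable}{lemma}{lemLK}\label{lem:lk}
Fix $n\geq1$. If an infinite real sequence satisfies $|a_t|\leq A$ and $|\partial^na_t|\leq C$ throughout, where $0<C\leq A$, then $|\partial^ja_t|=\aO(A^{1-j/n}C^{j/n})$ for $0\leq j<n$.
\end{restatable}

On a road of length $N$ with constant $r_k$, the $j$-th derivative of a winning history therefore takes $\aO(N^{1-j/k})$ values. This leaves $\aO(N^{(k+1)/2})$ histories to examine. Our first theorem shows that little more can be saved. Let
\[
r_*\coloneqq2^{k+4}+1,\qquad
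\gamma_{k,d}\coloneqq\frac{k+1}{2}\cdot\frac{k(d-1)}{k(d-1)+1}.
\]

\begin{restatable}[Single bound]{theorem}{thmSingle}\label{thm:single}
Let $k,d\geq2$ with $(k,d)\neq(2,2)$. Car games with $r_1=\dots=r_{k-1}=\infty$ and $r_k=r_*$ can be solved in time $\aO(|\aS|^{(k+1)/2})$. For every $\varepsilon>0$, no deterministic word RAM solves them in time $\aO(|\aS|^{\gamma_{k,d}-\varepsilon})$.
\end{restatable}

\begin{table}[t]
\centering
\setlength{\tabcolsep}{6pt}
\caption{Exponents of $|\aS|$ for a single derivative bound.}\label{tab}
\begin{tabular}{lccccc}
\toprule
&\multicolumn{3}{c}{Lower bound}&\multicolumn{2}{c}{Upper bound}\\
Bounded derivative&$d=2$&$d=3$&$d\to\infty$&Theorem~\ref{thm:single}&General games~\cite{chk}\\
\midrule
acceleration ($k=2$)&--&$6/5$&$3/2$&$3/2$&$3$\\
jerk ($k=3$)&$3/2$&$12/7$&$2$&$2$&$4$\\
snap ($k=4$)&$2$&$20/9$&$5/2$&$5/2$&$5$\\
\bottomrule
\end{tabular}
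\end{table}

Table~\ref{tab} lists the exponents for the orders that occur in applications. All the listed lower bounds are superlinear in the size of the input.

\subsection{Hierarchies of Bounds}
Now let $\aS=\{-N,\dots,N\}^d$. A \emph{profile} is a sequence $\rho=(\rho_0,\dots,\rho_k)$ of rationals with $\rho_0=1$, $\rho_k=0$, and $\rho_j>0$ for $0<j<k$. A car game \emph{has profile} $\rho$ if $r_j=N^{\rho_j}$ for $0<j<k$ and $r_k=r_*$. Let $\hat\rho$ be the greatest convex sequence with $\hat\rho\leq\rho$, and put
\[
\eta(\rho)\coloneqq\hat\rho_0+\hat\rho_1+\dots+\hat\rho_{k-1}.
\]
The sequence $\hat\rho$ decreases from $1$ to $0$ and has $\hat\rho_{k-1}>0$. In particular, $\eta(\rho)>1$.

\begin{restatable}[Hierarchies]{theorem}{thmHier}\label{thm:hier}
Let $\rho$ be a profile of order $k\geq2$. In every dimension, car games with profile $\rho$ can be solved in time $\aO(|\aS|^{\eta(\rho)})$. For every $\varepsilon>0$ and every sufficiently large $d$, no deterministic word RAM solves them in dimension $d$ in time $\aO(|\aS|^{\eta(\rho)-\varepsilon})$.
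\end{restatable}

\begin{example}
Bound both speed and acceleration by $\sqrt N$, and jerk by $r_*$. The profile is $(1,\frac12,\frac12,0)$, and the stated bounds admit about $|\aS|^2$ histories. The envelope is $(1,\frac12,\frac14,0)$, so the best exponent that holds in all dimensions is $7/4$.
\end{example}

\paragraph{Synthesis.}
The upper bounds hold for every constant $r_k$, and the algorithms compute all winning histories. The lower bounds also apply to synthesis from an initial state. In our instances, $h$ is winning exactly when a maximally permissive shield for its first state exists and allows $h$ (Lemma~\ref{lem:track}). Hence they bound the time needed to build such a shield, in any representation, and to query it $k-1$ times.

\section{Computing with a Moving Car}\label{sec:single}
We reduce RAM computations to car games through two intermediate games. To obtain the right exponent, each reduction must preserve the number of stored bits up to a factor close to one.

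\subsection{Memory Games}
A \emph{memory game} has a finite set of vertices, including a start vertex and a bad vertex, and a memory of $m$ bits, initially zero. Every vertex addresses one bit. In a round, the environment picks a sign $\sigma\in\{-1,1\}$, and then the controller picks a sign. An explicit table maps the current vertex, the addressed bit and the two signs to a new vertex and a new value of that bit. The controller wins if the bad vertex is never reached.

\begin{restatable}{lemma}{lemMemory}\label{lem:memory}
Let $1\leq E<K$ be constants. No algorithm, given $b$ and a memory game with at most $2^b$ vertices and at most $Kb$ bits, always decides the winner in time $\aO(2^{Eb})$.
\end{restatable}

The proof simulates $T$ steps of a RAM with $\log_2T+\aO(\log\log T)$ bits. It adapts the simulation of RAMs by cyclic circuits due to Heath, Kolesnikov, and Ostrovsky~\cite{hko} and Heath~\cite{heath}. We lay out the circuit so that a wire can be followed without storing a second address.

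\subsection{Lap Games}
The bits of a memory game stay where they are put, whereas the derivatives of a car keep changing its position. The next game models this drift.

\begin{definition}[Lap game]
A position of a \emph{lap game} is a vector $f$ of $d-1$ polynomials of degree less than $k$ that take integer values on $\ZN$. The game is given by an initial position, an even lap length $\Lambda$, vectors $D_0,\dots,D_{Q-1}$ of the same kind, called \emph{instructions}, and a \emph{table} $\Theta\subseteq\{-1,1\}\times\{0,\dots,Q-1\}\times\ZN^{d-1}$. In a round, the environment picks a sign $\sigma$, and the controller picks $i$ with $(\sigma,i,f(0))\in\Theta$. The next position is $t\mapsto(f+D_i)(t+\Lambda)$. The controller loses if it cannot pick, and wins all infinite plays.
\end{definition}

\paragraph{The track.}
Obstacles alone can make a car play a lap game. The first coordinate of the car runs along a closed track with period $\Lambda$. The other coordinates follow a multiple of $f$, because their free values are too far apart to allow a change of polynomial. Once per lap, the track forks so sharply that a unit disturbance decides which branch the car can take. This is the move of the environment. The controller then enters one of $Q$ lanes, whose entrances are open according to $\Theta$. Along lane $i$, the free cells shift slowly and drag the car from $f$ to $f+D_i$.

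\begin{restatable}[Track construction]{lemma}{lemTrack}\label{lem:track}
There is a constant $c=c(k)$ with the following property. Consider a lap game with $\Lambda\geq\kappa\coloneqq cQ^{2k}$, a number $Y\geq1$, and radii with $r_k=r_*$. Suppose that
\begin{align*}
\|D_i(x)\|&\leq\min\{Y,\Lambda^k/\kappa\},&
\|f(t)\|&\leq Y,&
c\Lambda^k(1+\|\partial^jf(t)\|)&\leq r_j
\end{align*}
for all $i$, all real $x\in[0,\Lambda]$, all reachable positions $f$, all integers $|t|\leq\Lambda$, and all $0<j<k$. Let $\aS$ be a box with $N_1\geq\kappa\Lambda$ and $N_2,\dots,N_d\geq\kappa Y$. In time $|\aS|\polylog|\aS|$, and with at most $|\aS|$ queries to $\Theta$, one can compute $F\subseteq\aS$ and $h\in\aS^k$ such that:
\begin{enumerate}
\item The history $h$ is winning if and only if the controller wins the lap game. In that case, $h$ is consistent with a winning strategy from its first state.
\item If the controller can guarantee $n$ rounds of the lap game, then it can keep the play from $h$ safe for $n$ steps.
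\end{enumerate}
\end{restatable}

\subsection{Storing Bits in Derivatives}
The table sees only $f(0)$, and it can choose among only few instructions. We must nevertheless use almost all bits of all coefficients of $f$.

\begin{example}
Let $k=2$ and $f(t)=x_0+\Lambda x_1+vt$, where $x_0,x_1,v$ are somewhat smaller than $\Lambda$. After $\tau$ laps, the table sees $x_0+\Lambda(x_1+v\tau)$. Two consecutive readings reveal all three numbers, and the drift of $x_1$ can then be undone. A coordinate of width $\Lambda^2$ thus holds almost $\Lambda^3$ values.
\end{example}

In general, the $j$-th digit of a coordinate in base $\Lambda$ can carry a polynomial of degree $j$ in the lap number. A coordinate of width $\Lambda^k$ therefore holds $1+2+\dots+k$ digits. We cut these into much shorter digits, to keep $Q$ small, and refresh them in rotation. The track uses one coordinate of width about $\Lambda$. So about $\Lambda^{k(d-1)+1}$ cells hold about $\Lambda^{(d-1)k(k+1)/2}$ memory contents, which gives the exponent $\gamma_{k,d}$.

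Running a counter in this memory gives a bound that does not depend on a machine model.

\begin{restatable}[Look-ahead]{corollary}{corHorizon}\label{cor:horizon}
In the setting of Theorem~\ref{thm:single}, for every $\varepsilon>0$ there are arbitrarily large car games with a losing history from which the controller can stay safe for $|\aS|^{\gamma_{k,d}-\varepsilon}$ steps.
\end{restatable}

On these games, the usual greatest-fixpoint computation takes that many iterations, however its sets are represented. A test with a shorter look-ahead accepts a losing history.

\section{Storing Bits under Safety Hierarchies}\label{sec:hier}
Under a hierarchy, each derivative has its own time scale. A speed limit, for example, makes the position slow to rewrite, while a large acceleration must be corrected long before that. A single refresh period no longer suffices.

We instead represent each stored value by a whole trajectory. The trajectories must respect the bounds, and any $k$ consecutive positions must identify the trajectory. The next lemma provides as many trajectories as the bounds allow, up to a constant factor.

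\begin{restatable}[Disjoint trajectories]{lemma}{lemDisjoint}\label{lem:disjoint}
Let $\bar r_0\geq\dots\geq\bar r_k=1$ be powers of two whose ratios $\lambda_j\coloneqq\bar r_j/\bar r_{j+1}$ are nonincreasing, and let $U\coloneqq\prod_{j<k}\bar r_j$. For every $T\geq k$, there are integer sequences $\alpha^0,\dots,\alpha^{U-1}$ indexed by $0,\dots,T$, with $|\partial^j\alpha^v_\tau|=\aO(\bar r_j)$ for $0\leq j\leq k$, no two of which agree at $k$ consecutive indices. They can be computed in time $(T\bar r_0)^{\aO(1)}$. All hidden constants depend only on $k$.
\end{restatable}

For Theorem~\ref{thm:hier}, we use short laps and let most coordinates follow such trajectories. The remaining coordinates hold a finite control. It repeatedly identifies the trajectory of each coordinate and issues the small correction that keeps the coordinate on it. To change a stored value, it slowly blends one trajectory into another. The number of control coordinates does not depend on $d$, so their share vanishes as $d$ grows.

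\section{Related Work}
\paragraph{Shielding.}
The closest work is~\cite{chk}, from which we take differential safety properties, hierarchies and the car game. Its algorithms handle arbitrary arenas and properties, whereas our upper bounds are specific to car games. Its hardness theorem bounds the length of histories and gives no bound on synthesis time. It proposes symbolic methods as future work. Our results limit what deterministic symbolic methods can gain in the worst case. Lower bounds on the number of symbolic operations for safety objectives are known for general graphs~\cite{symbolic}.

\paragraph{Vehicles on grids.}
For $k=2$, car games are close to Gardner's Racetrack~\cite{gardner}, where the square-root bound on speed is a standard observation. Holzer and McKenzie~\cite{holzer} prove that its single-player version is NL-complete and its two-player version is P-complete. Algorithms for special tracks and for open space appear in~\cite{bekos,casteigts}. These results give no superlinear lower bound on time. Encoding a computation in the motion of a body among obstacles is an old idea in motion planning~\cite{canny}. Our track differs in that it uses almost all the information that the derivative bounds leave in the state.

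\paragraph{Unconditional lower bounds.}
Combining alternation~\cite{cks} with a time hierarchy theorem to prove polynomial lower bounds for games goes back to Adachi, Iwata, and Kasai~\cite{aik}. Bounds of the form $n^{\Omega(k)}$ are known for existential $k$-pebble games~\cite{berkholz} and for $k$-dimensional Weisfeiler--Leman equivalence~\cite{wl}. We follow the same plan. A constant-factor loss in the exponent would erase our bounds for small $k$, which is why we start from the cyclic circuits of~\cite{hko,heath}. The read-once memory and the online routing in the proof of Lemma~\ref{lem:memory} are their ideas.

\section{Conclusion}
We proved unconditional lower bounds on deterministic shield synthesis for a car among obstacles. For one constant derivative bound, and for hierarchies given by a profile, they approach the exponent of the Landau--Kolmogorov inequality as the dimension grows.

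Three questions remain. First, the exponent is not determined in any fixed dimension. In the plane it lies between $k/2$ and $(k+1)/2$ for $k\geq3$, and we have no superlinear bound for $k=2$. Second, our proofs do not cover randomized algorithms. Third, our obstacle maps are intricate, and it would be useful to know what synthesis costs when the free space is a simple polygon.

\appendix
\section{Proofs}\label{app}

\subsection{Proofs of Section~\ref{sec:cost}: Upper Bounds}\label{app:upper}

\lemLK*
\begin{proof}
By shifting the sequence, it suffices to bound the $j$-th derivative formed from $a_0,\dots,a_j$. Let $L\coloneqq\lfloor(A/C)^{1/n}\rfloor\geq1$, and let $p$ be the polynomial of degree less than $n$ through $a_0,\dots,a_{n-1}$. Summing $n$ times gives $|a_t-p(t)|\leq C\binom tn\leq n^nA$ for $0\leq t\leq nL$. Hence $x\mapsto p(Lx)$ is $\aO(A)$ at $x=0,\dots,n-1$, and by interpolation its coefficients are $\aO(A)$. The derivative in question equals $p^{(j)}(x)$ for some $x\in[0,j]$, which is $\aO(A/L^j)$.\qed
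\end{proof}

\paragraph{The upper bounds of Theorems~\ref{thm:single} and~\ref{thm:hier}.}
A history is determined by its derivatives of orders $0,\dots,k-1$ at its last index, and a winning history has an infinite safe extension. For a single bound, Lemma~\ref{lem:lk} leaves $\prod_{j<k}\aO((N_i+1)^{1-j/k})$ possibilities in coordinate $i$. This gives $\aO(|\aS|^{(k+1)/2})$ candidate histories.

For a profile, either $\hat\rho_j=\rho_j$, or there are $i<j<l$ with $\hat\rho_i=\rho_i\geq\rho_l=\hat\rho_l$ such that $\hat\rho$ is linear between $i$ and $l$. In the second case, apply Lemma~\ref{lem:lk} to each coordinate of $\partial^is$ with $n=l-i$. In both cases $\|\partial^js_t\|=\aO(N^{\hat\rho_j})$, which gives $\aO(|\aS|^{\eta(\rho)})$ candidates.

Since $r_k$ is constant, each candidate has $\aO(1)$ safe next states. So, up to equality of successor sets, it has $\aO(1)$ safe actions. Declare unsafe candidates and all non-candidates losing. The usual backward propagation solves the remaining safety game in time linear in the number of candidates.\qed

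\subsection{Proofs of Section~\ref{sec:single}}

\lemMemory*
\begin{proof}
Choose rationals $2E<\alpha<\beta<2K$ and a language decidable in time $\aO(n^\beta)$ but not $\aO(n^\alpha)$. From an input of length $n$ we construct, in time $n\polylog n$, a memory game with $n\polylog n$ vertices and $m\leq\beta\log_2n+\aO(\log\log n)$ bits. The environment will win it exactly when the input is accepted. For $b=\lceil2\log_2n\rceil$ and large $n$, an algorithm as in the statement would then decide the language in time $\aO(n^{2E})$, a contradiction.

\emph{Step 1: reading every record at most once.}
We turn the computation into a sequence of records $c_0,\dots,c_{2^m-1}$ of $\polylog n$ bits each. The record $c_t$ determines a request $a_t\in\{0,\dots,t\}\cup\{\bot\}$. The record $c_{t+1}$ is a function of $c_t$ and, if $a_t\neq\bot$, of $c_{a_t}$. No address is requested twice.

To achieve this, represent the RAM memory by a binary trie of depth $\aO(\log n)$, with null pointers for untouched subtrees. A record holds the time, the RAM registers, the root pointer, a work area, and at most one trie node. A pointer to a node is the time at which it was recorded. A memory access requests the nodes on one path from the root and collects them in the work area. It then records updated copies of them from the bottom up. The old nodes are thereby unlinked and are never requested again. An access takes $\aO(\log n)$ records, which gives the bound on $m$. After halting, the machine idles, so the last record shows whether it accepted. With the read-only input hardwired, the request and the next record are computed by circuits of size $n\polylog n$.

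\emph{Step 2: routing the requests.}
Let $I_\epsilon$ be the list $a_0,a_1,\dots$, including the entries $\bot$. For a bit string $p$ of length $i$ with $1\leq i\leq m$, let $I_p$ be the sublist of addresses whose $m$-bit expansion starts with $p$. It has at most $2^{m-i}$ entries, which we number from zero by strings $x$ of $m-i$ bits.

A \emph{cell} is a pair of a location in $\{0,1\}^m$ and one of $\polylog n$ labels. We assign values to the following cells, where $i=|p|$ and $x$ is the number of an entry of $I_p$.
\begin{itemize}
\item The cell $(t,\mathsf{rec})$ holds $c_t$.
\item The cell $(px,\mathsf{ent}_i)$ holds entry $x$ of $I_p$.
\item For $i<m$, the cell $(px,\mathsf{cnt}_i)$ holds how many of the entries $0,\dots,x$ of $I_p$ start with $p0$, and how many with $p1$.
\item Suppose entry $x$ of $I_p$ is entry $y$ of $I_{pe}$, where $e\in\{0,1\}$. For $0\leq l\leq m-i$, let $x^l$ be $x$ with its lowest $l$ bits replaced by those of the string $ey$. The cell $(px^l,\mathsf{mov}_{i,e,l})$ holds the entry and $ey$.
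\end{itemize}
No $\mathsf{mov}$ cell is assigned twice. Indeed, two entries $x\neq x'$ sharing such a cell have the same $p$ and $e$, and $|x-x'|<2^l$. Then $0<|y-y'|<2^l$, so the lowest $l$ bits of $ey$ and $ey'$ differ, a contradiction.

The $\mathsf{ent}$ and $\mathsf{mov}$ cells of a request $a_t\neq\bot$ form its \emph{route}, which leads from $(t,\mathsf{ent}_0)$ to $(a_t,\mathsf{ent}_m)$. Each cell on the route gets a \emph{reply cell}, with the same location and a starred label, that holds $c_{a_t}$. All other cells are unassigned.

Every assigned value is computed from at most two others, as follows.
\begin{itemize}
\item A route cell is computed from the previous route cell, and for $\mathsf{mov}_{i,e,0}$ also from the count at the same location. The cell $(t,\mathsf{ent}_0)$ is computed from $(t,\mathsf{rec})$.
\item A count is computed from the entry at its location and, if $x>0$, from the previous count.
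\item A reply is computed from its route cell, which determines the next route cell, and from the reply of the latter. At the end of the route, $(a_t,\mathsf{rec})$ takes the place of that reply.
\item The record $c_{t+1}$ is computed from $c_t$ and, if $a_t\neq\bot$, from the reply of $(t,\mathsf{ent}_0)$. The record $c_0$ is a constant.
\end{itemize}
These dependencies are well founded. The route and the counts of request $t$ depend only on $c_t$ and on earlier counts, and its replies depend in addition on $c_{a_t}$, where $a_t\leq t$.

The location of a premise always differs from that of its target by XOR with a mask that is zero, a single bit, or of the form $0\cdots01\cdots1$. We can thus describe all dependencies by $\polylog n$ \emph{rules}. A rule specifies a target label, at most two premises by label and mask, and a circuit of size $n\polylog n$. The circuit reads the target location $z$ and the values of the premises. It outputs the target value if the cells are related as listed above, and abstains otherwise. Consequently, if the premises are assigned and the circuit does not abstain on their values, then the target is assigned and the output is its value.

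\emph{Step 3: the game.}
Prefix every value with a bit equal to $1$. The memory holds a location $z$. The environment defends a claim of the form ``the cell at $z$ with this label is assigned, and its $j$-th bit is $e$''. Everything except $z$ is kept in the vertex. The game first sets $z$ to $1^m$ and makes the claim that the last record is accepting.

To defend a claim, the environment names a rule with the right target label. The controller may challenge a premise. Then its mask is applied to $z$, and the new claim is that the premise is assigned and has first bit $1$. Alternatively, the controller challenges one of two gate values: that the circuit does not abstain, or that its $j$-th output is $e$. At a gate, the environment states input values that justify the claimed value, and the controller challenges one of them. If there are no such values, the play enters a safe loop. At an input bit of a premise, the mask is applied to $z$ and the play continues with the claim about that bit. At an input bit of $z$, the memory is inspected. The play then moves to the bad vertex if the claim is true, and to the safe loop otherwise. Choices and masks are processed one bit at a time, so there are $n\polylog n$ vertices.

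If the first claim is true, the environment follows the dependencies and tells the truth. It reaches the bad vertex because they are well founded. If a claim is false, then for every rule either a premise is unassigned, or one of the two gate claims is false on the assigned values. The controller can therefore keep the current claim false, and the bad vertex is never reached.\qed
\end{proof}

\paragraph{Ramps.}
Fix a $k$ times continuously differentiable function $\chi\colon\RN\to[0,1]$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and is a rational polynomial in between. For an integer-valued polynomial $D$ of degree less than $k$ and an integer $n\geq1$, let
\[
\ramp_n[D](t)\coloneqq\lfloor\chi(t/n)D(t)\rfloor .
\]
For vectors, we apply this to each component. The ramp equals $0$ for $t\leq0$ and $D(t)$ for $t\geq n$. By the equivalence of norms on polynomials of degree less than $k$, the $k$-th derivative of $\chi(x/n)D(x)$ is at most $c_0n^{-k}\max_{[0,n]}|D|$ in absolute value, for some $c_0=c_0(k)$. Rounding changes $\partial^k$ by at most $2^{k-1}$. Hence
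\begin{equation}\label{eq:ramp}
c_0\max_{[0,n]}|D|\leq n^k\quad\Longrightarrow\quad|\partial^k\ramp_n[D](t)|\leq2^k\ \text{ for all }t.
\end{equation}

\lemTrack*
\begin{proof}
Let $R\coloneqq2^{k+2}$, so that $r_*=4R+1$.

\emph{Step 1: stones.}
We will define a set $P\subseteq\ZN^d$ of \emph{stones} and put $F\coloneqq4P+\{-1,0,1\}^d$, away from the boundary of $\aS$. The blocks around different stones are separated by forbidden cells. So all successors of an action are free exactly when the action aims at $4p$ for a stone $p$. We can thus write $s_t=4p_t+\delta_t$. Put
\[
u_t\coloneqq\partial^kp_t,\qquad e_t\coloneqq\sum_{i=1}^k(-1)^i\binom ki\delta_{t-i},
\]
and note that $\|e_t\|<R/4$. The move to $p_t$ respects $r_k$ for all $\delta_t$ if and only if $\|4u_t+e_t\|\leq4R$. We call such a move \emph{legal}. Then:
\begin{itemize}
\item[(M1)] Every move with $\|u_t\|\leq R/2$ is legal, and every legal move has $\|u_t\|<2R$.
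\item[(M2)] Suppose $u_{t,1}=\sigma R$ for a sign $\sigma$, and the other coordinates of $u_t$ are at most $R/2$ in absolute value. Then the move is legal if $\sigma e_{t,1}\leq0$. No move with $u_{t,1}=\sigma R$ is legal if $\sigma e_{t,1}>0$.
\end{itemize}

\emph{Step 2: the fork and the parameters.}
Let $A\coloneqq2^{k+1}RQ$ and $\pi(t)\coloneqq R\binom{t+k-1}{k-1}$. Let $\ell\coloneqq c_1A$, where $c_1\geq\max\{2,2c_0\}$ is an integer constant. On $[0,\ell]$ we have $|A-\pi|\leq A+R(2\ell)^{k-1}\leq2A\ell^{k-1}$, so \eqref{eq:ramp} applies to $\ramp_\ell[A-\pi]$. Define
\[
\zeta(t)\coloneqq0\ \text{ for }t<0,\qquad\zeta(t)\coloneqq\pi(t)+\ramp_\ell[A-\pi](t)\ \text{ for }t\geq0 .
\]
The polynomial $\pi$ vanishes at $-1,\dots,-(k-1)$, and for $t\geq0$ the value $\zeta(t)$ lies between $\pi(t)$ and $A$. Hence $\zeta(0)=\partial^k\zeta(0)=R$, and
\begin{equation}\label{eq:fork}
|\partial^k\zeta(t)|\leq2^k\ \text{ and }\ \zeta(t)\geq2R\ \text{ for }t\geq1,\qquad\zeta(t)=A\ \text{ for }t\geq\ell.
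\end{equation}
Set
\[
Z\coloneqq2A+\pi(\ell),\quad W\coloneqq2^{k+4}Z,\quad M\coloneqq5W^2,\quad L\coloneqq\Lambda/2-6\ell-4W.
\]
Then $\ell=\aO(Q)$ and $M=\aO(Q^{2k-2})$. For $c$ large enough, we have $L\geq\Lambda/4\geq kQ$ and $\kappa\geq4^k(c_0+1)M$. In particular, \eqref{eq:ramp} applies to every $\ramp_L[MD_i]$.

\emph{Step 3: the closed track.}
Consider the list of velocities that consists of $L+6\ell$ copies of $(W,0)$ followed by the \emph{turn}
\[
(W,1),\dots,(W,W),\ (W-1,W),\dots,(-W,W),\ (-W,W-1),\dots,(-W,1),
\]
in which $(W/2,W)$ is listed twice. The turn has $4W$ terms, so the list has $\Lambda/2$. Follow the list by its negative and repeat. This defines a $\Lambda$-periodic curve $(X(t),H(t))$. We place it so that $X(t)=Wt$ and $H(t)=0$ on the \emph{straight} $-4\ell\leq t\leq L+2\ell$. We have $|X|\leq W\Lambda$ and $0\leq H\leq4W^2$. Consecutive velocities differ by at most one, so $|\partial^kX|,|\partial^kH|\leq2^{k-2}$. For $t\not\equiv t'\pmod\Lambda$, we claim:
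\begin{itemize}
\item[(T1)] If $t$ is on the straight, then $|X(t)-X(t')|\geq W/2$.
\item[(T2)] In all cases, $\max\{|X(t)-X(t')|,|H(t)-H(t')|\}\geq W/2$.
\end{itemize}

For (T1), the first components of the turn sum to $W/2$, and all their earlier nonempty partial sums are at least $W$. So the first turn lies at least $W/2$ to the right of the straight. On the way back, $X\equiv W/2\pmod W$. The second turn lies at least $W/2$ to the left of the straight, until its last step closes the curve. On the straight itself, the values of $X$ are distinct multiples of $W$.

For (T2), the difference of the two points is, up to sign, the sum of a block of at most $\Lambda/2$ consecutive velocities. The velocities walk around the boundary of the square $[-W,W]^2$. Opposite corners occur exactly $\Lambda/2$ steps apart, so the block does not contain two of them. Hence it meets some side of the square but not the opposite side. Sum the components along the outward normal of the first side. The terms on that side contribute at least $W$. Without repetitions, each neighbouring side contributes an initial part of $(W-1)+(W-2)+\dots+(1-W)$, which is nonnegative. The repetitions contribute at least $-W/2$ in total. This proves (T2).

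\emph{Step 4: stations.}
For $-4\ell\leq t<\Lambda-4\ell$, \emph{station} $t$ consists of the integer points $(X(t)+z,y)$ with $y\in\ZN^{d-1}$ and $\|y\|\leq3MY$ that satisfy the conditions below. Here $\sigma$ ranges over $\{-1,1\}$, the index $i$ ranges over $\{0,\dots,Q-1\}$, and $\mathbf1$ is the all-ones vector.
\begin{center}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{llll}
\toprule
Phase&Times&Offset $z$&$y$ modulo $M$\\
\midrule
fork&$-3\ell\leq t\leq-\ell$&$z=\sigma\zeta(t+3\ell)$&$0$\\
choice&$-\ell<t<0$&$z\in\sigma A+[0,2RQ]$&$0$\\
write&$0\leq t\leq L$&$z=\sigma A+2Ri$&$\ramp_L[MD_i](t)$\\
merge&$L<t\leq L+\ell$&$|z|\leq Z$&$0$\\
rest&all other $t$&$z=0$&$H(t)\mathbf1$\\
\bottomrule
\end{tabular}
\end{center}
In station $0$, we also require $(\sigma,i,y/M)\in\Theta$. Stations are indexed modulo $\Lambda$, and $P$ is their union. All offsets satisfy $|z|\leq Z$. Outside the write phase, $y\equiv H(t)\mathbf1\pmod M$.

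By the choice of $\kappa$, the set $F$ lies in the interior of $\aS$. It is computed within the stated bounds by enumerating $t$, $z$ and $y$.

A lap \emph{starts with} $f$ if its stones at the $k$ times $t=-4\ell,\dots,-4\ell+k-1$ are $(X(t),Mf(t))$. The history $h$ consists of these stones for the initial position, multiplied by four.

\emph{Step 5: from the lap game to the car game.}
Suppose a lap starts with $f$. The controller visits the stations in order. At time $t=-3\ell$, it picks a sign $\sigma$ with $\sigma e_{t,1}\leq0$ and treats it as the move of the environment in the lap game. Let $i$ be the answer of its lap-game strategy. The controller follows the fork with sign $\sigma$. In the choice phase, it increases $z$ by one per step until $z=\sigma A+2Ri$, and it keeps this offset while writing. In the merge phase, it returns to $z=0$ by unit steps. There is enough time for both changes because $\ell\geq2A$. In the other coordinates, it uses
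\begin{equation}\label{eq:data}
y_t=Mf(t)+H(t)\mathbf1+\ramp_L[MD_i](t),\qquad-4\ell\leq t<\Lambda-4\ell+k.
\end{equation}
For $t\leq0$, this does not depend on $i$. All these points are stones, and the next lap starts with $t\mapsto(f+D_i)(t+\Lambda)$.

By \eqref{eq:ramp}, $\|\partial^ky_t\|\leq2^{k-2}+2^k\leq R/2$. For $t\neq-3\ell$, we also have $|\partial^kz_t|\leq2^k$. This follows from \eqref{eq:fork} for $t\leq-\ell$. For later $t$, it holds because $z$ changes by at most one per step from time $-2\ell$ on. So these moves are legal by (M1). The move at time $-3\ell$ is legal by (M2).

It remains to check the lower derivatives. The first coordinate of $s_t$ is at most $\kappa\Lambda\leq\Lambda^k$ in absolute value. The others differ from $4Mf(t)$ by $\aO(\Lambda^k)$, and $M\leq\Lambda$. Any $k+1$ consecutive times lie in the range of \eqref{eq:data} for one lap. Thus $\|\partial^js_t\|\leq c\Lambda^k(1+\|\partial^jf(t)\|)\leq r_j$ for $0<j<k$, if $c$ is large enough.

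The car is therefore safe as long as the lap-game strategy has an answer. The argument allows arbitrary disturbances from the first state of $h$ on. This proves the second item, the ``if'' direction of the first, and the claim about consistency.

\emph{Step 6: from the car game to the lap game.}
Suppose the controller has a winning strategy from $h$. All its moves are legal, so $\|u_t\|<2R$.

We first show that it visits the stations in order. Suppose the last $k$ stones lie in stations $t-k,\dots,t-1$ and the next lies in station $t'$. The first coordinate of $u_t$ gives
\[
|X(t')-X(t)|\leq2R+2^{k-2}+2^kZ<W/2 .
\]
If $t$ or $t'$ is on the straight, then $t'\equiv t$ by (T1). Otherwise, none of the $k+1$ stones is in the write phase. The second coordinate then gives $H(t')-H(t)\equiv u_{t,2}-\partial^kH(t)\pmod M$. The left side has absolute value at most $4W^2$ and the right side less than $3R$, so they are equal. Since $3R<W/2$, (T2) gives $t'\equiv t$.

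Now suppose a lap starts with $f$ and the environment picks $\sigma$ in the lap game. In the car game, we use the disturbance $(\sigma,0,\dots,0)$ at time $-3\ell-1$ and zero at all other times of the lap. At time $t=-3\ell$, this gives $e_{t,1}=-k\sigma$. By (M2), the controller must take the branch with sign $\sigma$.

It cannot change the sign before the merge phase. In the fork, a first change would give $|u_{t,1}|\geq4R-2^k>2R$ by \eqref{eq:fork}. In the choice and write phases, the previous $k$ offsets lie in $\sigma A+[0,2RQ]$. A first change would then give $|u_{t,1}|\geq2A-2^kRQ>2R$.

During the write phase, therefore, $z_t=\sigma A+2Ri_t$ for some indices $i_t$. For $k\leq t\leq L$, the bound $|u_{t,1}|<2R$ forces $\partial^ki_t=0$. So $i_t$ is a polynomial of degree less than $k$ that takes at most $Q$ values on more than $kQ$ points. It is thus a constant $i$.

For this $i$, the vector $y_t-H(t)\mathbf1-\ramp_L[MD_i](t)$ is divisible by $M$ throughout the range of \eqref{eq:data}. Its $k$-th derivative has norm less than $3R<M$, and hence vanishes. The first $k$ values are those of $Mf$, so \eqref{eq:data} holds. In particular $y_0=Mf(0)$, and the condition in station $0$ gives $(\sigma,i,f(0))\in\Theta$. The next lap starts with the next position of the lap game. Answering $i$ in every round therefore wins the lap game.\qed
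\end{proof}

\thmSingle*
\begin{proof}
The upper bound is in Appendix~\ref{app:upper}. For the lower bound, let $q\coloneqq7k^2+1$ and fix a large integer $a\geq q$. We simulate memory games with at most $2^b$ vertices, for $b\to\infty$. Put $B\coloneqq2^{b+b_0}$ and $\Lambda\coloneqq B^a$, where the constant $b_0$ is chosen below.

\emph{Digits.}
Each of the $d-1$ components of a position will have the form
\[
\sum_{0\leq i<ka-q}B^i\,g_i(t/\Lambda),\qquad g_i\in\ZN[\tau],\quad\deg g_i\leq\lfloor i/a\rfloor .
\]
This polynomial has integer coefficients and degree less than $k$. We call the $g_i$ \emph{digits}. The shift at the end of a round replaces every digit $g(\tau)$ by $g(\tau+1)$. We keep all coefficients of all digits in $(-B/2,B/2)$, so that $f(0)$ determines $g(0)$ for every digit.

Reserve $k+1$ digits for control, and let $n$ be the number of the remaining \emph{data digits}. The control digits are constant polynomials. They hold the current vertex, a round counter modulo $kn$, and $k-1$ readings. The data digits have
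\[
K=a(d-1)k(k+1)/2-\aO(1)
\]
coefficients in total, where the constant does not depend on $a$. We distribute a memory of $Kb$ bits over them. This gives each data digit a \emph{content}, which is a polynomial with coefficients in $[0,2^b)$. Initially, all contents and all data digits are zero.

\emph{The table.}
The data digits are visited cyclically, for $k$ rounds each. In the first $k-1$ rounds of a visit to $g$, the instruction copies $g(0)$ into a control digit. In the last round, the table sees $k$ consecutive values of $g$, and so knows $g$. It recovers the content as $g(\tau-kn)$. If the current vertex addresses a bit of this content, one round of the memory game is played. It uses the present sign $\sigma$ and a sign that the controller selects through its choice of instruction. In either case, the instruction resets $g$ to its content, which may have been updated. The table offers no instruction at the bad vertex.

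A digit is shifted exactly $kn$ times between two resets, so its content is recovered correctly. Its coefficients stay below $k2^b(kn+1)^k$, which is less than $B/2$ for a suitable $b_0$. Every cycle of visits plays at least one round of the memory game. Hence the two games have the same winner. A query to the table takes time polynomial in $b$.

\emph{Size.}
An instruction changes at most $2k+1$ coefficients, all in the control digits and one data digit, and each by less than $B$. For large $b$, this gives
\[
Q\leq n(2B)^{2k+1}\leq B^{2k+2},\qquad\kappa\leq B^{q-1}\leq\Lambda .
\]
On $[0,\Lambda]$, every instruction is bounded by $(2k+1)B^{ka-q}\leq\Lambda^k/\kappa$. On $[-\Lambda,\Lambda]$, every reachable position is bounded by $Y\coloneqq\Lambda^k$. Lemma~\ref{lem:track} yields a car game with
\begin{equation}\label{eq:size}
|\aS|=\aO\bigl(\kappa^d\Lambda^{k(d-1)+1}\bigr)=\aO(2^{Gb}),\qquad G\coloneqq a\bigl(k(d-1)+1\bigr)+qd .
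\end{equation}
As $a\to\infty$, we have $G\to\infty$ and $K/G\to\gamma_{k,d}$.

\emph{Conclusion.}
Suppose car games can be solved in time $\aO(|\aS|^{\gamma})$ for some $\gamma<\gamma_{k,d}$. Since $(k,d)\neq(2,2)$, we have $\gamma_{k,d}>1$ and may assume $\gamma>1$. The time for the construction is then negligible, and the memory games are solved in time $\aO(2^{\gamma Gb})$. For large $a$ we have $\gamma G<K$, which contradicts Lemma~\ref{lem:memory}.\qed
\end{proof}

\corHorizon*
\begin{proof}
Take the memory game that ignores both signs, repeatedly increments a counter of $Kb$ bits, and enters the bad vertex on overflow. It has $\aO(b)$ vertices and lasts at least $2^{Kb}$ rounds. Apply the preceding construction. By Lemma~\ref{lem:track}, the history $h$ is losing, but the controller can stay safe for $2^{Kb}$ steps. By \eqref{eq:size}, this is at least $|\aS|^{\gamma_{k,d}-\varepsilon}$ if first $a$ and then $b$ are large enough.\qed
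\end{proof}

\subsection{Proofs of Section~\ref{sec:hier}}

\lemDisjoint*
\begin{proof}
We construct a random sequence whose windows are well spread, and then round it to disjoint paths by a flow argument.

Fix a smooth function $\psi$ that equals $1$ on $[-k,k]$ and vanishes outside $[-k-1,k+1]$. For independent random variables $\omega_{j,n}$, uniform on $[0,1]$, define
\[
\xi(x)\coloneqq\sum_{j<k}\ \sum_{n\in\ZN}\omega_{j,n}\,\bar r_j\,(x-n\lambda_j)^j\,\psi(x/\lambda_j-n).
\]
For $0\leq i\leq k$, the $i$-th derivative of a term is $\aO(\bar r_j\lambda_j^{j-i})$. Since the ratios are nonincreasing, $\bar r_j\lambda_j^{j-i}\leq\bar r_i$. Only $\aO(1)$ terms are nonzero near any point. So there is a constant $C$ such that $\alpha_\tau\coloneqq\lfloor\xi(\tau)\rfloor$ always satisfies $|\partial^i\alpha_\tau|\leq C\bar r_i$ for $0\leq i\leq k$.

Fix $\tau$, let $n_j\coloneqq\lfloor\tau/\lambda_j\rfloor$, and condition on all variables except the $k$ variables $\omega_{j,n_j}$. The vector $(\xi(\tau),\dots,\xi(\tau+k-1))$ is an affine function of these. Their factors $\psi$ equal $1$ at these points, so the matrix of this function is
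\[
\bigl(\bar r_j(\tau+i-n_j\lambda_j)^j\bigr)_{0\leq i,j<k}.
\]
Column $j$ is $\bar r_j$ times a monic polynomial of degree $j$ in $i$. By the Vandermonde formula, the determinant is $U\prod_{i<i'}(i'-i)\geq U$. Hence the window $(\alpha_\tau,\dots,\alpha_{\tau+k-1})$ takes any given value with probability at most $1/U$.

Form a layered graph with layers $0,\dots,T-k+1$. Each layer contains all $k$-tuples of integers in $[-C\bar r_0,C\bar r_0]$. Join two tuples in consecutive layers if they overlap to form a $(k+1)$-tuple that satisfies all the bounds $C\bar r_i$. The random sequence is a path through this graph. Giving each path $U$ times its probability yields a flow of value $U$ that sends at most one unit through each vertex. By the integrality of maximum flows, there are $U$ vertex-disjoint paths, and they can be found in time polynomial in the size of the graph. These paths are the required sequences.\qed
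\end{proof}

\thmHier*
\begin{proof}
The upper bound is in Appendix~\ref{app:upper}. Write $\eta=\eta(\rho)$, and assume without loss of generality that $\eta-\varepsilon>1$. Choose rationals $0<\theta<1$ and $\mu>0$ with
\[
\theta\eta>\eta-\varepsilon,\qquad2k(2k+1)\mu<(1-\theta)\hat\rho_{k-1}.
\]
Let $J\coloneqq\lceil(3k+3)/\mu\rceil$ and $n\coloneqq d-2J-2$. Note that $J$ does not depend on $d$.

We simulate memory games with at most $N=2^b$ vertices and $Kb$ bits, where $K\coloneqq n\theta\eta$. After increasing $b$ by at most a constant, $B\coloneqq N^\mu$ and all $\bar r_j\coloneqq N^{\theta\hat\rho_j}$ are powers of two. Put $\Lambda\coloneqq B^{2k+1}$. Since $\hat\rho$ is convex and decreasing, Lemma~\ref{lem:disjoint} applies. We use it with $T\coloneqq3\lambda_0(n+1)$ and obtain $U=N^{\theta\eta}$ trajectories. We take $N$ large, so that in particular $\lambda_0\geq k$.

\emph{Step 1: registers.}
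Divide the memory into $n$ \emph{registers} with contents in $\{0,\dots,U-1\}$. Each register follows an integer sequence $(a_\tau)$, indexed by a coarse time $\tau$. Coarse time is cut into slots of length $3\lambda_0$, which are given to the registers cyclically.

Suppose a register has content $v$ and its last slot began at $\tau_0$. Until its next slot, which begins at $\tau_1=\tau_0+3\lambda_0n$, it follows $a_\tau=\alpha^v_{\tau-\tau_0}$. At time $\tau_1$, one round of the memory game is played if the current vertex addresses a bit of this register. Let $v'$ be the resulting content. During the slot, the register follows
\[
a_\tau=\bigl\lfloor(1-x_\tau)\,\alpha^v_{\tau-\tau_0}+x_\tau\,\alpha^{v'}_{\tau-\tau_1}\bigr\rfloor,\qquad x_\tau\coloneqq\chi\bigl((\tau-\tau_1)/\lambda_0-1\bigr).
\]
This is the old trajectory in the first third of the slot and the new one in the last third. Initially, all contents are zero, with the last slots placed just before time $0$.

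We have $|\partial^lx_\tau|=\aO(\lambda_0^{-l})$ for $l\leq k$, and $\bar r_i\leq\lambda_0^{j-i}\bar r_j$ for $i\leq j$. The discrete Leibniz rule therefore gives
\begin{equation}\label{eq:coarse}
|\partial^ja_\tau|=\aO(\bar r_j)\quad\text{for }0\leq j\leq k.
\end{equation}

\emph{Step 2: a finite control.}
The lap game has one component for each register and $2J+1$ further components, which are constant polynomials. These implement a control with at most $N^{3k+3}\leq B^J$ states. The base-$B$ digits of the current state occupy $J$ components, and those of a proposed state occupy another $J$. The last component holds a phase counter and a sign.

One \emph{transition} of the control takes $2J+2$ rounds. The first round records the sign of the environment. In the next $J$ rounds, the controller overwrites the proposal, one digit at a time. In the following round, the table checks the proposal against the current state, the recorded sign and the present values of the register components. If the check fails, the table offers no instruction. Otherwise, it may prescribe an addition to one register component. The last $J$ rounds copy the proposal to the current state.

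\emph{Step 3: following the trajectories.}
One coarse step consists of $k+2$ transitions for each register. It thus lasts $\Pi\coloneqq n(k+2)(2J+2)\Lambda$ time units, where a round lasts $\Lambda$. At the start of coarse step $\tau$, the component of a register, written as a function of absolute time $t$, is
\[
(k-1)!\,\Pi^{k-1}g(t/\Pi).
\]
Here $g$ is the polynomial of degree less than $k$ that interpolates $a$ at $\tau-k+1,\dots,\tau$. The component has integer coefficients. In round number $l$, counted from zero, the position of the lap game is this function shifted by $l\Lambda$.

In the first transition for a register, the controller names its content $v$. In the next $k$ transitions, the control compares the value of the component with the value predicted from $v$ and the time. Agreement at $k$ distinct times forces the two polynomials, and hence the two windows, to be equal. By Lemma~\ref{lem:disjoint}, exactly the true content passes this test.

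The test applies outside the slot of the register and at the first time of the slot, since the window then lies on a single trajectory. At that first time, the round of the memory game, if any, is played in the last transition. The control keeps $v$ and $v'$ for the rest of the slot and omits the test for this register. In all cases it knows $a_{\tau-k+1},\dots,a_{\tau+1}$. In the last transition, it changes $g(x)$ by adding
\[
\partial^ka_{\tau+1}\cdot\binom{x-\tau+k-2}{k-1}.
\]
The binomial vanishes at $x=\tau-k+2,\dots,\tau$ and equals $1$ at $x=\tau+1$. So the new $g$ interpolates the next window.

The control stores a vertex, the coarse time modulo $3\lambda_0n$, three contents, and $\aO(1)$ further bits. For large $N$, this takes at most $N^{3k+3}$ states. No transition is allowed at the bad vertex. Every cycle of slots plays at least one round of the memory game, so the two games have the same winner.

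\emph{Step 4: the hypotheses of Lemma~\ref{lem:track}.}
By \eqref{eq:coarse}, $\partial^ka_{\tau+1}=\aO(1)$. Relative to the current round, there are thus $\aO(1)$ different additions to registers, each bounded by $\aO(\Lambda^{k-1})$ on $[0,\Lambda]$. Apart from these, an instruction changes only the phase component and at most one digit. Hence $Q=\aO(B)$ and $\kappa=\aO(B^{2k})=o(\Lambda)$. For large $N$, every instruction is bounded on $[0,\Lambda]$ by $\aO(\Lambda^{k-1})\leq\Lambda^k/\kappa$.

Newton's interpolation formula and \eqref{eq:coarse} give $|g^{(j)}(x)|=\aO(\bar r_j)$ for $j<k$ and $|x-\tau|=\aO(1)$. So every reachable position satisfies $\|\partial^jf(t)\|=\aO(\Lambda^{k-1}\bar r_j)$ for $|t|\leq\Lambda$, and we can take $Y=\aO(\Lambda^{k-1}\bar r_0)$. By the choice of $\mu$,
\[
\Lambda^{2k}\,\bar r_j=o\bigl(N^{\hat\rho_j}\bigr)\qquad\text{for }0\leq j<k .
\]
For $j=0$, this gives $\kappa\Lambda\leq N$ and $\kappa Y\leq N$. For $0<j<k$, it gives the condition on $r_j=N^{\rho_j}\geq N^{\hat\rho_j}$. Lemma~\ref{lem:track} therefore yields an equivalent car game with profile $\rho$ on $\{-N,\dots,N\}^d$.

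\emph{Conclusion.}
Computing the trajectories takes time $N^{\aO(1)}$, with an exponent that does not depend on $d$. After that, a table query takes time $\polylog N$. For large $d$, an algorithm with running time $\aO(|\aS|^{\eta-\varepsilon})$ would thus solve the memory games in time $\aO(2^{(\eta-\varepsilon)db})$. But $(\eta-\varepsilon)d<\theta\eta(d-2J-2)=K$ for all large $d$, which contradicts Lemma~\ref{lem:memory}.\qed
\end{proof}

\end{document}
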